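# The Role of the Fair Coin in Double Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Q-learning tosses a coin to decide which of its two estimators to update. Its tabular convergence theorem is usually stated with a single condition on this choice, namely that both estimators are updated infinitely often. In this paper, we show that this condition is insufficient, and we determine how fair the coin has to be. With discount factor $\gamma$, the algorithm converges in every finite MDP if the bias of the coin is at most $(1-\gamma)^{3/2}/10$. It can oscillate forever if the bias exceeds an absolute constant times $(1-\gamma)^{3/2}$, even with a unique optimal policy, a fixed behavioral policy and zero initialization. For arbitrary update orders, the critical discount factor is $1/2$. We also characterize the symmetric multi-estimator algorithms that converge under every update order, and we deduce that each of them can overestimate.

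## 1 Introduction

Q-learning [12] finds the optimal policy of a finite Markov Decision Process (MDP) from samples, regardless of the order in which its entries are updated [7, 11]. Its target, however, is biased upward. Double Q-learning [5] addresses this bias with two estimators, one of which selects an action while the other evaluates it, and the idea is now standard in deep reinforcement learning [6]. With a lookup table, this is understood to cost nothing in convergence: Theorem 1 of [5] asks only that both estimators receive infinitely many updates, in addition to the usual conditions for Q-learning. We ask whether this is true, and more generally whether overestimation can be removed without weakening the convergence guarantee of Q-learning.

The analyses of Double Q-learning that we know of treat the two estimators symmetrically. The proof sketch in [5] takes the two updates to be equally likely and shows that the difference of the estimators contracts. The finite-time bounds of [16, 18] use a fair coin, and [9] updates both estimators simultaneously. Weng, Gupta, He, Ying and Srikant [13] use the symmetry to split a Lyapunov equation into a sum part and a difference part. Assuming convergence and a unique optimal policy, they prove that averaged Double Q-learning with a doubled step-size has the asymptotic mean-squared error of Q-learning.

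Three other results are close to ours. Lan et al. [8] prove convergence under arbitrary update orders for multi-estimator targets that are nonexpansive in the maximum norm, a condition that the double estimator violates. Ren et al. [10] find non-optimal fixed points of Double Q-learning under a persistent approximation error, which is absent from our setting. Williams and Baird [15] show that asynchronous policy iteration can cycle under an adversarial update order; see also [3].

Our starting point is the sum and difference decomposition of [13]. With a fair coin, the difference of the estimators decays whatever their sum does. With a biased coin, a change in the sum creates a difference, and a difference causes underestimation, which changes the sum again. We bound the gain of this loop and construct MDPs that attain the bound up to a constant.

Our contributions are of two kinds.

**(1) A sharp threshold for the coin.** The largest bias under which Double Q-learning converges in all finite MDPs is of order $(1-\gamma)^{3/2}$. In particular, the fair coin is the only IID coin that works for every discount factor, so the convergence theorem of [5] needs an additional hypothesis.

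**(2) A characterization for arbitrary update orders.**

1. Double Q-learning converges under every update order if $\gamma<1/2$, and can cycle for each $\gamma>1/2$.
2. A symmetric rule with any number of estimators converges for all update orders and discount factors if and only if its target lies between the max-min and the max-max of the estimators. No such rule has the no-overestimation property for which the double estimator was designed.

The practical guideline is to give the two estimators equal update probabilities and equal step-sizes.

## 2 Q-learning and Double Q-learning

Consider an MDP with a finite state space $\mathcal S$, a finite set $\mathcal X$ of state-action pairs, transition probabilities $P(x,s')$, rewards $R(x,s')$ and discount factor $\gamma\in(0,1)$. The available actions may depend on the state. Write $H=1/(1-\gamma)$. The optimal Q-function satisfies
$$Q^*(x)=\sum_{s'}P(x,s')\big(R(x,s')+\gamma V^*(s')\big),\qquad V^*(s)=\max_aQ^*(s,a).$$
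At step $n$, the learner is given a pair $X_n$, a next state $S_n'\sim P(X_n,\cdot)$ and the reward $R_n=R(X_n,S'_n)$. The pair may depend on the past. On a single trajectory, $S_n'$ is the state of $X_{n+1}$. All estimators are lookup tables.

### 2.1 Q-learning

Q-learning changes the sampled entry according to
$$Q_{n+1}(X_n)=Q_n(X_n)+\delta_n\Big(R_n+\gamma\max_aQ_n(S_n',a)-Q_n(X_n)\Big).$$
It converges to $Q^*$ almost surely [7, 11] if, almost surely,
$$\delta_n\in[0,1],\qquad\sum_n\delta_n\mathbb 1\{X_n=x\}=\infty\ \text{ for all }x,\qquad\sum_n\delta_n^2<\infty.\tag{1}$$

### 2.2 Double Q-learning

Let $a^A_n(s)$ and $a^B_n(s)$ be the greedy actions of two tables $Q_n^A$ and $Q_n^B$, with ties broken by lowest index. Double Q-learning performs
$$\begin{aligned}
Q^A_{n+1}(X_n)&=Q^A_n(X_n)+\beta_n\delta_n\big(R_n+\gamma Q^B_n(S'_n,a_n^A(S_n'))-Q^A_n(X_n)\big),\\
Q^B_{n+1}(X_n)&=Q^B_n(X_n)+(1-\beta_n)\delta_n\big(R_n+\gamma Q^A_n(S'_n,a_n^B(S_n'))-Q^B_n(X_n)\big).
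\end{aligned}\tag{2}$$
Let $\mathcal F_n$ contain the past together with $X_n$ and $\delta_n$. Given $\mathcal F_n$, the coin $\beta_n$ is Bernoulli$(p_n)$ and independent of $S'_n$. Its *bias* is $|p_n-1/2|$.

### 2.3 Multi-Estimator Rules

More generally, suppose that every state has the same action set $\mathcal A$, with $|\mathcal A|\ge2$, and that we keep $K$ tables. Their entries at a state form a $K\times|\mathcal A|$ matrix $Q$ with rows $Q^j$. A *rule* is a family of Borel functions $F_1,\dots,F_K$ of this matrix. Table $k$ is updated as in Q-learning, with $F_k$ at the next state in place of the maximum. We require three properties.

- **(F1)** If all rows of $Q$ equal $q$, then $F_k(Q)=\max_aq(a)$.
- **(F2)** $F_k(Q+c)=F_k(Q)+c$ for every constant $c$.
- **(F3)** For all $j,k$, there is a permutation $\pi$ of the rows such that $F_k(\pi Q)=F_j(Q)$ for all $Q$.

No continuity is assumed. Double Q-learning is the rule $F_1(Q)=Q^2(\arg\max Q^1)$, $F_2(Q)=Q^1(\arg\max Q^2)$.

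A *schedule* chooses the table, the pair and the step-size $\delta_n\in[0,1]$ before $S_n'$ is drawn. Almost surely, the step-sizes of every entry of every table must have infinite sum, and $\sum_n\delta_n^2$ must be finite. A coin with $p_n$ bounded away from $0$ and $1$ gives a schedule under (1), because $\sum_n\delta_n(\beta_n-p_n)\mathbb 1\{X_n=x\}$ converges.

A rule is *robust* if all tables converge to $Q^*$ almost surely for every finite MDP with action set $\mathcal A$, every discount factor, every initialization and every schedule.

## 3 Main Results

We first collect some estimates that hold for every schedule. We then treat biased coins and arbitrary schedules in turn.

### 3.1 Preliminaries

The first lemma is a standard fact of stochastic approximation.

**Lemma 1.** *Let $\alpha_n\in[0,1]$ be adapted to a filtration $(\mathcal G_n)$, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$ almost surely. Let $\xi_n$ be uniformly bounded and $\mathcal G_{n+1}$-measurable, with $\mathbb E[\xi_n\mid\mathcal G_n]=0$. If $w_{n+1}\le(1-\alpha_n)w_n+\alpha_n(b_n+\xi_n)$, then $\limsup w_n\le\limsup b_n$ almost surely.*

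**Proof.** The martingale $\sum\alpha_n\xi_n$ converges, so $r_n=\sum_{k\ge n}\alpha_k\xi_k\to0$. Moreover,
$$w_{n+1}+r_{n+1}\le(1-\alpha_n)(w_n+r_n)+\alpha_n(b_n+r_n).$$
The claim follows from $\sum\alpha_n=\infty$. ∎

The iterates of (2) are bounded by the larger of their initial norm and $H\max|R|$. Dropping the index $n$, define the errors $e^i=Q^*-Q^i$ for $i\in\{A,B\}$, and
$$v^A(s)=V^*(s)-Q^B(s,a^A),\qquad v^B(s)=V^*(s)-Q^A(s,a^B),\qquad u^i(x)=\gamma\sum_sP(x,s)v^i(s).$$
An update of table $i$ at $x$ changes $e^i(x)$ by $\delta_n(u^i(x)-e^i(x))$ in conditional mean. Since each table is maximized by its own greedy action,
$$v^A(s)\ge e^B(s,a)\quad\text{and}\quad v^B(s)\ge e^A(s,a)\qquad\text{for both }a\in\{a^A,a^B\}.\tag{3}$$
For the same reason, $v^A(s)-v^B(s)=Q^A(s,a^B)-Q^B(s,a^A)$ lies between $(Q^A-Q^B)(s,a^B)$ and $(Q^A-Q^B)(s,a^A)$. As observed in [5], this gives
$$|v^A(s)-v^B(s)|\le|e^A(s,a)-e^B(s,a)|\qquad\text{for some }a\in\{a^A,a^B\}.\tag{4}$$

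**Lemma 2.** *Let $M=\limsup_n\max_{i,x}e_n^i(x)$ and $D=\limsup_n\|e_n^A-e_n^B\|_\infty$. Under every schedule, almost surely,*
$$\liminf_n\min_{i,x}e^i_n(x)\ge0,\qquad D\le M,\qquad\limsup_n\max_{i,s}v_n^i(s)\le M+D,\qquad M\le\gamma(M+D).$$

**Proof.** By (3) and Lemma 1, $M_-=\limsup_n\max_{i,x}(-e^i_n(x))$ satisfies $M_-\le\gamma M_-$. This proves the first claim, and the second follows from it. For the third, write
$$v^A(s)=V^*(s)-\max_aQ^A(s,a)+(Q^A-Q^B)(s,a^A)\le\max_xe^A(x)+\|e^A-e^B\|_\infty,$$
and likewise for $v^B$. Lemma 1 then gives the last claim. ∎

### 3.2 Double Q-learning with a Biased Coin

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every $\gamma\in(0,1)$.*

1. *If (1) holds and $|p_n-1/2|\le(1-\gamma)^{3/2}/10$ for all $n$, then $Q^A_n$ and $Q^B_n$ converge to $Q^*$ almost surely, in every finite MDP and from every initialization.*

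2. *Let the coins be IID Bernoulli$(p)$, where $0<p<1$ and $|p-1/2|\ge C(1-\gamma)^{3/2}$. Then there exist*
   - *an MDP with $O(H)$ states, at most three actions per state and a unique optimal policy,*
   - *an initial state and a stationary behavioral policy whose chain on $\mathcal X$ is irreducible and aperiodic, and*
   - *a constant $C'$*

   *with the following property. Run (2) along the trajectory from $Q^A=Q^B=0$, with any deterministic $\delta_n\in[0,1]$ such that $\sum\delta_n=\infty$ and $\sum\delta_n^2<\infty$. With a probability that is positive and at least $1-C'\sum\delta_n^2$, there is a state at which the greedy actions of $Q^A_n$, $Q_n^B$ and $(Q_n^A+Q_n^B)/2$ all switch between optimal and suboptimal infinitely often. The mean-squared error of each of these three estimators has a positive limit superior.*

We make three remarks before the proof.

**Remark 1.** The exponent $3/2$ has two sources. With bias $\varepsilon$, a change in value of size $M$ that travels through $H$ states can separate the tables by $\varepsilon\sqrt H M$. A separation $D$ can in turn cause an underestimation of $HD$. The gain of the loop is therefore of order $\varepsilon H^{3/2}$.

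**Remark 2.** Linearization cannot detect the failure. With a unique optimal policy, the mean dynamics near $Q^*$ have a strictly diagonally dominant matrix with negative diagonal for every $p\in(0,1)$, so $Q^*$ is locally stable. Nevertheless, for $\delta_n=2g/(n+n_0)\le1$, the failure probability in part 2 is $1-O(1/n_0)$, and the asymptotic mean-squared error in the sense of [13] is infinite.

**Remark 3.** The proofs use the coin only through the conditional means of the updates. They therefore also apply to a fair coin when the tables use different step-sizes $2p\delta_n$ and $2(1-p)\delta_n$, both at most one.

Part 2 is proved in Appendix A. For part 1, we add a quadratic term to the difference of the tables, and its curvature absorbs the effect of the bias. The resulting factor $\sqrt H$ is analogous to the one in total-variance arguments [2].

**Proof of Theorem 1, part 1.** Put $\varepsilon=H^{-3/2}/5$, so that $|2p_n-1|\le\varepsilon$. Fix a rational $U>0$ and let $\kappa=\varepsilon\sqrt H/(2U)$. On $\mathbb R^2$, define the convex functions
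$$\psi_\pm(y,z)=\pm(y-z)+\kappa\big[(U-y)^2+(U-z)^2\big],\qquad\psi=\max(\psi_+,\psi_-).$$
We regard $e(x)$, $u(x)$ and $v(s)$ as vectors with coordinates $A,B$.

Suppose that $X_n=x$, and put $\rho=u(x)-e(x)$. The conditional mean increment of $\psi_\pm(e(x))$ is
$$\delta_n\big[p_n\rho^A\partial_1\psi_\pm+(1-p_n)\rho^B\partial_2\psi_\pm\big]+O(\delta_n^2)
\le\frac{\delta_n}2\big[\nabla\psi_\pm\cdot\rho+\varepsilon\|\nabla\psi_\pm\|_2\|\rho\|_2\big]+O(\delta_n^2),$$
where the derivatives are taken at $e(x)$. Since $\psi_\pm$ is quadratic,
$$\nabla\psi_\pm\cdot\rho=\psi_\pm(u(x))-\psi_\pm(e(x))-\kappa\|\rho\|_2^2.$$
Maximizing over $\|\rho\|_2$, we find that the mean increment is at most
$$\frac{\delta_n}{2}\Big[\psi(u(x))-\psi_\pm(e(x))+\frac{\varepsilon^2\|\nabla\psi_\pm\|_2^2}{4\kappa}+O(\delta_n)\Big].\tag{5}$$

Now work on the event $\{2M<U\}$. By Lemma 2, all $v^i(s)$ and $e^i(x)$ are eventually at most $U$, and
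$$\|\nabla\psi_\pm\|_2^2\le2(1+2\kappa U)^2+o(1).$$
For a state $s$, take the action $a$ given by (4). Inequality (3) holds for this same action, and $(U-y)^2$ is decreasing for $y\le U$. Hence $\psi(v(s))\le\psi(e(s,a))$. By convexity,
$$\psi(u(x))\le\gamma\max_{x'}\psi(e(x'))+(1-\gamma)\psi(0,0).$$

Let $\Psi=\limsup_n\max_x\psi(e_n(x))$. Applying Lemma 1 to (5), for each pair and each sign, gives
$$\Psi\le\gamma\Psi+2(1-\gamma)\kappa U^2+\frac{\varepsilon^2(1+2\kappa U)^2}{2\kappa}.$$
Since $2\kappa U=\varepsilon\sqrt H\le1/5$, we obtain
$$D\le\Psi\le\varepsilon\sqrt H\,U\big[1+(1+\varepsilon\sqrt H)^2\big]\le2.44\,\varepsilon\sqrt H\,U.$$
This holds almost surely for all rational $U>2M$, so $D\le4.88\,\varepsilon\sqrt HM$. Lemma 2 gives $M\le HD\le0.976\,M$. Thus $M=0$, and the first claim of Lemma 2 completes the proof. ∎

### 3.3 Arbitrary Schedules

**Theorem 2.** *If $\gamma<1/2$, Double Q-learning converges to $Q^*$ almost surely under every schedule. If $\gamma>1/2$, there are a deterministic MDP with a unique optimal policy, a common initialization of the two tables, and a deterministic schedule under which it does not converge.*

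The first statement follows from Lemma 2, which gives $M\le2\gamma M$. The second is proved in Appendix B.1. One might hope to repair the algorithm by changing its target. The next theorem describes all such repairs.

**Theorem 3.** *A rule satisfying (F1)–(F3) is robust if and only if, for all $k$ and $Q$,*
$$\max_a\min_jQ^j(a)\le F_k(Q)\le\max_a\max_jQ^j(a).\tag{6}$$

**Remark 4.** Maxmin Q-learning [8] and ensemble averaging [1] satisfy (6). For the rows $Q^1=(1,0)$ and $Q^2=(-z,0)$, the left side of (6) is zero, while the double estimator returns $-z$. For large $z$, the same matrix rules out every fixed mixture of the single and double estimators that gives the latter positive weight (compare [17]). It also rules out the symmetric clipped rule $F_k(Q)=\min_jQ^j(\arg\max Q^k)$ (compare [4]).

**Proof of sufficiency.** This is the contraction argument of [11, 8]. Under (6), $|F_k(Q)|\le\max_{j,a}|Q^j(a)|$, so the iterates are bounded. Also, $F_k$ at a state $s$ differs from $V^*(s)$ by at most the largest absolute error of any entry. By Lemma 1, the limit superior of that error is at most $\gamma$ times itself, so it is zero. ∎

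The new direction is necessity, which is proved in Appendix B.2.

Call a rule *conservative* if $\mathbb EF_k(Q)\le\max_aq(a)$ whenever the entries of $Q$ are independent and bounded with $\mathbb EQ^j(a)=q(a)$. The double estimator is conservative, and this was the reason for introducing it [5].

**Corollary 1.** *For any number of estimators and any $|\mathcal A|\ge2$, no rule satisfying (F1)–(F3) is both conservative and robust.*

**Proof.** Let the entries be independent, equal to $t$ with probability $1-t$ and to $t-1$ with probability $t$. They have mean zero. The left side of (6) equals $t$ unless every column contains an entry $t-1$. A robust rule therefore has $\mathbb EF_k(Q)\ge t-(Kt)^{|\mathcal A|}$, which is positive for small $t$. ∎

## 4 A Numerical Example

The smallest instance of Theorem 2 can be checked by hand. Let $\gamma=0.8$, and consider the deterministic cycle $g\to f_2\to f_1\to g$. State $g$ has two actions, with rewards $0$ and $-61$. The other states have one action each, with reward $0$. The optimal value is zero everywhere.

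Initialize both tables to $Q(g,\cdot)=(0,-125)$, $Q(f_2)=-80$ and $Q(f_1)=0$. The table shows eight updates with step-size one. The updated entry is in bold, and $Q^B(g,\cdot)$ does not change.

| Step | $Q^A(g,1)$ | $Q^B(f_2)$ | $Q^A(g,2)$ | $Q^A(f_1)$ |
|---|---|---|---|---|
| 0 | 0 | −80 | −125 | 0 |
| 1 | **−64** | −80 | −125 | 0 |
| 2 | −64 | **0** | −125 | 0 |
| 3 | −64 | 0 | **−61** | 0 |
| 4 | −64 | 0 | −61 | **−100** |
| 5 | **0** | 0 | −61 | −100 |
| 6 | 0 | **−80** | −61 | −100 |
| 7 | 0 | −80 | **−125** | −100 |
| 8 | 0 | −80 | −125 | **0** |

At step 4, table $A$ selects action 2 and table $B$ evaluates it as $-125$. Errors of size at most $64$ at $g$ thus produce an error of $125$, which exactly offsets the discounting around the cycle. After step 8, both tables are back where they started. Repeating the eight steps with $A$ and $B$ exchanged gives a cycle of length 16 in which every entry of both tables is updated twice.

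## 5 Conclusion

Tabular Q-learning converges under every update order, whereas Double Q-learning relies on a balance between its two estimators. We showed that the tolerable imbalance is of order $(1-\gamma)^{3/2}$, and that every conservative symmetric rule fails under some schedule. The results with a fair coin in [5, 13, 16, 18] are unaffected.

Our lower bound is a worst-case construction. Its constant $C$ is large and has not been optimized, and its visit frequencies are far from uniform. We have not determined the threshold under uniform sampling.

## Broader Impact

This work is theoretical. It identifies an assumption that implementations should preserve, for example when the two estimators are trained by workers of different speeds or have separately tuned learning rates.

## References

[1] O. Anschel, N. Baram, N. Shimkin. Averaged-DQN: Variance reduction and stabilization for deep reinforcement learning. ICML, 2017.

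[2] M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91, 2013.

[3] D. P. Bertsekas, H. Yu. Q-learning and enhanced policy iteration in discounted dynamic programming. *Mathematics of Operations Research* 37, 2012.

[4] S. Fujimoto, H. van Hoof, D. Meger. Addressing function approximation error in actor-critic methods. ICML, 2018.

[5] H. van Hasselt. Double Q-learning. NIPS, 2010.

[6] H. van Hasselt, A. Guez, D. Silver. Deep reinforcement learning with double Q-learning. AAAI, 2016.

[7] T. Jaakkola, M. I. Jordan, S. P. Singh. On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation* 6, 1994.

[8] Q. Lan, Y. Pan, A. Fyshe, M. White. Maxmin Q-learning: Controlling the estimation bias of Q-learning. ICLR, 2020.

[9] H. Na, D. Lee. Finite-time analysis of simultaneous double Q-learning. arXiv:2406.09946, 2024.

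[10] Z. Ren, G. Zhu, H. Hu, B. Han, J. Chen, C. Zhang. On the estimation bias in double Q-learning. NeurIPS, 2021.

[11] J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16, 1994.

[12] C. Watkins, P. Dayan. Q-learning. *Machine Learning* 8, 1992.

[13] W. Weng, H. Gupta, N. He, L. Ying, R. Srikant. The mean-squared error of double Q-learning. NeurIPS, 2020. arXiv:2007.05034.

[14] E. Wiewiora. Potential-based shaping and Q-value initialization are equivalent. *Journal of Artificial Intelligence Research* 19, 2003.

[15] R. J. Williams, L. C. Baird. Analysis of some incremental variants of policy iteration: First steps toward understanding actor-critic learning systems. Technical Report NU-CCS-93-11, Northeastern University, 1993.

[16] H. Xiong, L. Zhao, Y. Liang, W. Zhang. Finite-time analysis for double Q-learning. NeurIPS, 2020.

[17] Z. Zhang, Z. Pan, M. J. Kochenderfer. Weighted double Q-learning. IJCAI, 2017.

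[18] L. Zhao, H. Xiong, Y. Liang. Faster non-asymptotic convergence for double Q-learning. NeurIPS, 2021.

## A Oscillation with a Biased Coin

In this appendix, we prove part 2 of Theorem 1. We build an MDP in which a pulse of underestimation travels along a line of states, faster in one table than in the other. The resulting disagreement is amplified into a new pulse, which re-enters the line.

By symmetry, assume $p>q:=1-p$, and put $r=q/p$. We work with costs $G(x)\ge0$, that is, rewards $-G(x)$, and with the tables $c^i=-Q^i$, whose greedy actions are minimizers.

Both tables start from $c(s,a)=\Phi(s)\ge0$. This is equivalent to zero initialization [14]: the tables $\Phi(s)-c^i(s,a)$ start from zero and obey (2) with rewards $-G(s,a)+\Phi(s)-\gamma\Phi(s')$. The greedy actions, the optimal policy and the errors are unchanged.

### A.1 Reduction to Deterministic Paths

A *network* is an MDP with costs $G$, initial values $\Phi$ and weights $\mu(x)>0$. The entries at $x$ have *rates* $\lambda^A=p\mu(x)$ and $\lambda^B=q\mu(x)$. Write $c(x)=(c^A(x),c^B(x))$, and let $\dagger$ exchange the two coordinates. The output of a state and the target of a pair are
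$$v(s)=\big(c^B(s,a^A),\,c^A(s,a^B)\big),\qquad\mathcal T(x)=G(x)(1,1)+\gamma\sum_sP(x,s)v(s).$$
For a state with one action, $v(s)=c(s)^\dagger$.

Let $C_0=\max(\max\Phi,H\max G)$. A *$\zeta$-path* is a piecewise constant function $(c_t)_{t\ge0}$ with $c_0=\Phi$ and entries in $[0,C_0+1]$ such that, for all entries and all $0\le t'\le t$,
$$\Big|c^i_t(x)-e^{-\lambda^i(t-t')}c^i_{t'}(x)-\int_{t'}^t\lambda^ie^{-\lambda^i(t-z)}\mathcal T^i_z(x)\,dz\Big|\le\zeta.\tag{7}$$

**Lemma 3.** *Given a network and $\zeta>0$, one can add an action of positive cost to each state and choose a stationary behavioral policy, with an irreducible aperiodic chain on all pairs, so that the following holds for some $\kappa,C'>0$. Take any initial state and deterministic $\delta_n\in[0,1]$ with $\sum\delta_n=\infty$. Place the $n$th iterate on $[t_n,t_{n+1})$, where $t_n=\kappa|\mathcal S|^{-1}\sum_{k<n}\delta_k$. Then the entries of the original pairs form a $\zeta$-path with probability at least $1-C'\sum\delta_n^2$.*

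**Proof.** The new *restart* action costs $2C_0+2$ and leads to a uniformly random state. The behavioral policy plays each original action $a$ at $s$ with probability $\kappa\mu(s,a)$, and restarts otherwise. Take $\kappa$ small enough that it restarts with probability at least $1/2$. The chain is irreducible and aperiodic.

All entries stay in $[0,H(2C_0+2)]$. The constants in $O(\cdot)$ below do not depend on $\kappa$ or on the step-sizes. We will meet finitely many martingales with increments $O(\delta_n)$. By Doob's inequality, they all stay below $\kappa$ in absolute value with probability at least $1-C'\sum\delta_n^2$, and we work on this event. After enlarging $C'$, we may also assume that $\max\delta_n\le\kappa$.

*Initial phase.* Let $n_0$ be the first index with $\sum_{n<n_0}\delta_n\ge8|\mathcal S|/q$. Given the history through step $n-2$, each restart entry is updated at step $n$ with probability at least $q/(4|\mathcal S|)$. Each restart entry therefore accumulates total step-size at least one before $n_0$. Its targets are at least $2C_0+2$, so it then exceeds $C_0+1$ forever.

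An original action is played with probability $O(\kappa)$, so the original entries move by $O(\kappa)$ before $n_0$. By induction, they remain at most $C_0+1$ afterwards, and a restart action is never again greedy. From step $n_0$ on, we may thus omit the restart actions from the minimization.

*Main phase.* Use the filtration in which the state reached by a restart is revealed one step late. The original entries are adapted to it. If step $n-1$ was a restart, the current state is conditionally uniform, and the mean increment of $c^i(x)$ at step $n$ is exactly
$$(t_{n+1}-t_n)\lambda^i\big(\mathcal T^i(x)-c^i(x)\big).$$
Otherwise, the mean increment differs from this by $O(\kappa\delta_n)$. The second case has conditional probability $O(\kappa)$ one step earlier, so it contributes $O(\kappa^2\delta_n)$ plus a martingale increment.

The initial phase lasts time $O(\kappa)$. Consequently,
$$c^i_t(x)=c^i_0(x)+\int_0^t\big[\lambda^i(\mathcal T^i_z(x)-c^i_z(x))+O(\kappa)\big]dz+E_t,\qquad\sup_t|E_t|=O(\kappa).$$
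Variation of constants gives (7) with error $O(\kappa)$, which is at most $\zeta$ for small $\kappa$. ∎

### A.2 The Network

We choose a small absolute constant $\eta$, then a large absolute integer $J$, and then the constant $C$ of Theorem 1. The hypothesis on $p$ forces $H\ge C^{2/3}$, so $H$ is as large as we need. For the given $\gamma$ and $p$, we finally take a rate $\Lambda$ large and $\zeta$ small. Put
$$\omega=\gamma^2,\quad L=\lceil H\rceil,\quad\vartheta=1-r^2,\quad\sigma=\frac1{\sqrt{J(1+r^2)}},\quad\sigma'=\frac{\eta}{\sqrt L+\vartheta L},\quad\Delta=\vartheta\sigma'L.$$
Define $G_j=\omega^{2j}G_0$ for $0\le j\le L$, and define $G_0$, $b$ and $b_0$ by
$$\sum_{j=0}^L\omega^{L-j}G_j-\frac{G_L}2=1,\qquad b=\frac{20G_0}{\Delta},\qquad b_0=b\,\omega^{-2J-L}.\tag{8}$$

For large $H$, we have $\omega^{2L}\ge e^{-5}$, so $G_0\le e^5/H$. Also, $\vartheta=(p-q)/p^2\ge CH^{-3/2}$ and $\Delta\ge\frac\eta2\min(1,\vartheta\sqrt H)$. Therefore
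$$b\le\frac{40e^5}{\eta\min(H,C)}\le\eta\tag{9}$$
once $C$ is large. This inequality is where the exponent $3/2$ enters. Since $\omega^{2J+L+1}\ge e^{-3}\ge2\eta$, we also have $2b_0\le\omega$.

A pair has *time constant* $t$ if $\mu(x)=1/(qt)$. Its entries in $A$ and $B$ then have rates $1/(rt)$ and $1/t$. A pair is *fast* if its time constant is $1/\Lambda$. Unless specified otherwise, pairs are fast, and costs and initial values are zero.

The network has an absorbing terminal state. A *relay* of a state $s$ is a state with one action, which leads to $s$. Its output tracks $\gamma v(s)^\dagger$. We say that a pair *reads*
$$\sum_s\big(w_sv(s)+w'_sv(s)^\dagger\big),\qquad w_s,w_s'\ge0,\quad\sum_s(w_s+w'_s)\le\omega,$$
if it leads to $s$ with probability $w_s/\gamma$, to the relay of $s$ with probability $w'_s/\gamma^2$, and to the terminal state otherwise. The remaining states are as follows.

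1. **Starter.** The state $s_0$ has one action, with time constant $\eta$, leading to the terminal state. Its initial value is $\Phi(s_0)=2/(\eta(1+r))$.

2. **Smoothing line.** The states $\ell_1,\dots,\ell_{2J}$ have one action each, with time constant $\sigma$. The first reads $\frac{b_0}2\big[v(g_L)+v(g_L)^\dagger+v(s_0)+v(s_0)^\dagger\big]$, and $\ell_{j+1}$ reads $\omega v(\ell_j)$.

3. **Two delay lines.** Each has $L$ states with one action. The time constant is $r\sigma'$ in line I and $\sigma'$ in line II. Each state reads $\omega c(s)=\omega v(s)^\dagger$, where $s$ is the preceding state. Both lines start from $\ell_{2J}$. Their last states are $\ell^{\rm I}$ and $\ell^{\rm II}$.

4. **Comparator.** At the state $g_0$, action 1 reads $\frac\omega2[c(\ell^{\rm I})+c(\ell^{\rm I})^\dagger]$. Action 2 costs $G_0$ and reads $\frac\omega2[c(\ell^{\rm I})+c(\ell^{\rm II})]$.

5. **Amplifier.** At the state $g_j$, $1\le j\le L$, action 1 reads $\omega v(g_{j-1})$. Action 2 costs $G_j$ and reads $\omega v(g_{j-1})^\dagger$.

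6. **Decision state.** Action 1 reads $\omega v(g_L)$. Action 2 costs $1/2$ and leads to the terminal state.

There are $O(H)$ states. Every state has exactly one action of cost zero, so $V^*=0$ and the optimal policy is unique.

### A.3 A Scalar Equation for the Network

Let $y(t)$ be the average of the two coordinates of $v(g_L)$, and let
$$y_0(t)=\tfrac12\Phi(s_0)\big(e^{-t/\eta}+e^{-t/(r\eta)}\big).$$
Both functions are zero for $t<0$. Note that $y_0$ is a probability density with mean at most $\eta$.

Let $f$ be the density of $\sigma(\Gamma+r\Gamma')$, where $\Gamma$ and $\Gamma'$ are independent Gamma variables with shape $J$ and scale one. Let $Z$ be Gamma with shape $L$ and scale $\sigma'$. Define a probability density $\nu$, a kernel $h$ and a continuously differentiable signal $d$ by
$$\nu(t)=\frac{\mathbb P(r^2Z<t<Z)}{\Delta},\qquad h=f'*\nu,\qquad d=h*(y+y_0).$$

**Lemma 4.** *If $\Lambda$ is large and $\zeta$ is small, every $\zeta$-path satisfies $0\le y\le3$. At every $t\ge\eta$ with $|d(t)-1/10|\ge\eta$,*
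$$\big|y(t)-\mathbb 1\{d(t)>1/10\}\big|\le5\eta.$$
*At such times, both entries of action 1 at the decision state are within $1/5$ of $\mathbb 1\{d(t)>1/10\}$, and both entries of action 2 are within $1/5$ of $1/2$.*

**Proof.** Here $o(1)$ refers to $\Lambda\to\infty$ and $\zeta\to0$, uniformly in time and over paths. The bound $C_0$ does not depend on $\Lambda$. By (7), the terminal entries are at most $H\zeta$.

*The lines.* By (7), each state with one action convolves its input with exponential densities, up to $o(1)$. Convolving a fixed exponential density with one of rate at least $\Lambda$ changes it by $o(1)$ in $L^1$. The relays feeding the lines therefore cause only $o(1)$ errors.

The input of $\ell_1$ is then $b_0(y+y_0)(1,1)$. The smoothing line exchanges the coordinates at every stage, so each coordinate passes through $J$ filters of each rate. Hence
$$c(\ell_{2J})=b_0\omega^{2J-1}\big(f*(y+y_0)\big)(1,1)+o(1).$$
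The delay lines do not exchange the coordinates. Let $k_1,k_2,k_3$ be the densities of $r^2Z$, $rZ$ and $Z$, and put $z_i=k_i*f*(y+y_0)$. Then
$$\omega c(\ell^{\rm I})=b(z_1,z_2)+o(1),\qquad\omega c(\ell^{\rm II})=b(z_2,z_3)+o(1).$$
The fundamental theorem of calculus gives $z_1-z_3=\Delta\,d$.

*The bound on $y$.* Let $y^*=\sup y$. Lemma 5 below gives $\sup f\le1$, so $z_i\le y^*+1$. An entry that starts at zero is at most the supremum of its target plus $\zeta$. Applying this along the amplifier, and using (8) and (9), gives
$$y^*\le\sum_j\omega^{L-j}G_j+b(y^*+1)+o(1)\le2+\eta(y^*+1)+o(1).$$
Thus $y^*\le3$.

*The comparator.* Fix a time $t$ as in the statement. The $z_i$ have Lipschitz constants independent of $\Lambda$, so they vary by $o(1)$ on $[t-\Lambda^{-1/2},t]$. Split this interval into $2L+3$ equal pieces, one for each successive layer of fast states, including the relays. By (7), each layer is within $o(1)$ of its target after its piece, provided that the greedy choices in the earlier layers have margins bounded away from zero. We check these margins as we go.

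Put $z=b(z_1+z_2)/2$. The two actions at $g_0$ have limiting values
$$(z,z)\qquad\text{and}\qquad\big(z+G_0,\ z+G_0(1-10d)\big).$$
Table $A$ selects action 1 with margin $G_0$. Table $B$ selects action 2 exactly when $d>1/10$, and its margin is at least $10\eta G_0$ in either case. With $I=\mathbb 1\{d(t)>1/10\}$, we obtain $v(g_0)=(z,z+IG_0)+o(1)$.

*The amplifier.* Suppose that $v(g_{j-1})=(w,w+IG_{j-1})+o(1)$. The actions at $g_j$ have limiting values
$$(\omega w,\ \omega w+I\omega G_{j-1})\qquad\text{and}\qquad(\omega w+I\omega G_{j-1}+G_j,\ \omega w+G_j).$$
Table $A$ selects action 1. Since $0<G_j<\omega G_{j-1}$, table $B$ selects action 2 exactly when $I=1$. All margins are positive constants. Therefore
$$v(g_j)=(w',w'+IG_j)+o(1),\qquad w'=\omega(w+IG_{j-1}).$$
By induction and (8), $y(t)=I+\omega^Lz+o(1)$, where $0\le z\le4\eta$. The claims about the decision state follow because $G_L$, $1-\omega$ and $\eta$ are small. ∎

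### A.4 Persistence of the Pulse

From now on, the constants in $O(\cdot)$ are absolute. Let $\varphi$ be the standard normal density, and write $\|\xi\|_{k,1}=\sum_{j\le k}\|\xi^{(j)}\|_{L^1}$.

**Lemma 5.** *If $J$ is large enough in terms of $\eta$, then $\sup f\le1$, and $\|h-\varphi'(\cdot-m)\|_{2,1}=O(\eta)$ for some $m\ge\sqrt J$.*

**Proof.** By Stirling's formula and dominated convergence, the standardized Gamma density converges to $\varphi$ in $\|\cdot\|_{3,1}$ as its shape tends to infinity. The standard deviation of $\sigma\Gamma$ lies in $[2^{-1/2},1]$, so its normal approximation holds in this norm uniformly in $r$. The normal approximation of $r\sigma\Gamma'$ holds in $L^1$ uniformly in $r$, by scale invariance. Convolving the two gives, for large $J$,
$$\|f-\varphi(\cdot-m_0)\|_{3,1}\le\eta,\qquad m_0=\sigma J(1+r)\ge\sqrt J.$$
In particular, $\sup f\le1$.

Next, $\mathbb EZ=\sigma'L$, $\operatorname{Var}Z=\sigma'^2L$ and $\mathbb EZ^2\le2(\sigma'L)^2$. Hence
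$$\int|t-\sigma'L|\,\nu(t)\,dt\le\frac{\mathbb E\big[\vartheta Z(|Z-\sigma'L|+\vartheta Z)\big]}{\Delta}\le2\sigma'(\sqrt L+\vartheta L)=2\eta.$$
With $m=m_0+\sigma'L$, the norm in the statement is at most $\eta+2\eta\|\varphi''\|_{2,1}$. ∎

Define the pulse shapes $\chi_0=\varphi'$ and, for $1\le w\le4$,
$$\chi_w(t)=(\varphi'*\mathbb 1_{[0,w]})(t)=\varphi(t)-\varphi(t-w).$$

**Lemma 6.** *There is an absolute $c_0>0$ such that, for every $w\in\{0\}\cup[1,4]$, we have $\chi_w<1/10-2c_0$ outside $(-3,3)$. Moreover, suppose that $\xi$ is continuously differentiable and $|\xi-\chi_w|+|\xi'-\chi_w'|\le c_0$ on $[-3,3]$. Then, within $[-3,3]$:*

1. *the set $\{\xi>1/10\}$ is an interval with length in $[1,4]$;*
2. *the set $\{|\xi-1/10|<\eta\}$ has measure at most $4\eta/c_0$ for every $\eta\le c_0$.*

**Proof.** We have $\chi_0(t)=-t\varphi(t)$ and $\chi_w(t)=\varphi(t)(1-e^{w(t-w/2)})$ for $w\ge1$. Each $\chi_w$ is positive exactly on $(-\infty,w/2)$ and is strictly log-concave there.

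For $w\ge1$, evaluating at the endpoints shows that $\chi_w>0.15$ on $[-1.2,0]$. Outside $[-1.7,1.7]$, we have $\chi_w\le\varphi<0.095$. Similarly, $\chi_0>0.11$ on $[-1.5,-0.3]$, and $\chi_0<0.095$ outside $[-2.5,0]$.

Thus each $\chi_w$ crosses $1/10$ exactly twice, with nonzero derivative, at points whose distance is between $1.2$ and $3.4$. By compactness of the parameter set, the two crossings and a lower bound on their slopes persist under uniformly small $C^1$ perturbations. ∎

**Proof of Theorem 1, part 2.** Fix a $\zeta$-path. Let $\|\xi\|_*=\sup_t\int_t^{t+1}|\xi|$, so that $|\varphi'*\xi|+|\varphi''*\xi|=O(\|\xi\|_*)$. Put $C_1=8+12/c_0$ and $\tau_0=w_0=0$. Say that the path is *regular up to $T$ with $j$ pulses* if:

- (i) $\{t\le T:d(t)>1/10\}=\bigcup_{i=1}^j(\tau_i,\tau_i+w_i)$, where $w_i\in[1,4]$ and $|\tau_i-\tau_{i-1}-m|\le3$;
- (ii) $\big\|(y-\mathbb 1\{d>1/10\})\mathbb 1_{(-\infty,T]}\big\|_*\le C_1\eta$.

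*Extending regularity.* Suppose that (i) and (ii) hold, and let $t\le T+2m/3$. We make four replacements in $d=h*(y+y_0)$, and bound their effect on both $d(t)$ and $d'(t)$.

- Replacing $h$ by $\varphi'(\cdot-m)$ costs $O(\eta)$, by Lemma 5, the bound $y\le3$ and $\int y_0=1$.
- Replacing $y_0$ by a unit mass at zero costs $O(\eta)$.
- Replacing $y$ on $(-\infty,T]$ by the indicator in (ii) costs $O(C_1\eta)$.
- Discarding $y$ on $(T,\infty)$ costs at most $3\int_{m/3}^\infty(|\varphi'|+|\varphi''|)$.

What remains is
$$\sum_{i=0}^j\chi_{w_i}(t-\tau_i-m).$$
The centers $\tau_i+m$ are at least $m-3$ apart. The total contribution of all terms except the one with the nearest center therefore tends to zero as $m\to\infty$, uniformly in $j$ and $t$. Choose $\eta\le c_0$ small and then $J$ large, so that $d$ is within $c_0$ of that nearest term in the sense of Lemma 6.

Suppose that $T+2m/3$ is more than $3$ away from every center. By Lemma 6, the set $\{d>1/10\}$ up to that time has exactly one interval for each center that has been passed. This interval lies within $3$ of its center and has length in $[1,4]$. Thus (i) extends to $T+2m/3$. By Lemma 4, the integral in (ii) over a unit interval is at most
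$$5\eta+3\eta+3\cdot4\eta/c_0=C_1\eta,$$
so (ii) extends as well.

*Induction.* We may assume that $m>36$. The path is regular up to time $0$, and hence up to $m/2$, with no pulses. Suppose that it is regular up to $\tau_j+m/2$ with $j$ pulses. One extension makes it regular up to $\tau_j+7m/6$ with $j+1$ pulses. A second makes it regular up to $\tau_j+11m/6\ge\tau_{j+1}+m/2$, with no further pulse. There are thus infinitely many pulses, and consecutive pulses start at most $m+3$ apart.

*Conclusion.* By Lemma 4, at the decision state both tables, and hence their average, prefer action 2 during each pulse and action 1 between pulses. The exceptional times have measure $O(\eta)$ per pulse. On a set of times of positive lower density, both tables underestimate action 1 by at least $4/5$.

Lemma 3 shows that this happens with probability at least $1-C'\sum\delta_n^2$. To see that the probability is always positive, start the trajectory at the terminal state. With positive probability, it plays the original action there for the first $n_1$ steps, which changes no entry. Choose $n_1$ with $C'\sum_{n>n_1}\delta_n^2<1$ and apply Lemma 3 from that step.

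Finally, Fatou's lemma shows that the time average of the mean-squared error has a positive limit inferior. This proves the last assertion. ∎

## B Oscillation under Arbitrary Schedules

### B.1 Proof of Theorem 2 for $\gamma>1/2$

The construction is a deterministic ring, in the spirit of [15]. Choose $N\ge1$ with $(2\gamma)^N\gamma^2>1$, and then $\theta\in(0,1)$ with $(\gamma(1+\theta))^N\gamma^2=1$. Put $h_j=(\gamma(1+\theta))^{j-1}$. The ring is
$$g_N\to\dots\to g_1\to f_2\to f_1\to g_N.$$
State $g_j$ has two actions, with rewards $0$ and $-\theta h_j$. States $f_1$ and $f_2$ have one action each, with reward $0$.

We describe the tables by their errors $e=Q^*-Q$. Each error will be either zero or *high*, where high means $h_j$ at $g_j$, $h_1/\gamma$ at $f_2$ and $h_1/\gamma^2$ at $f_1$. Initially, both tables have errors $(0,h_j)$ at $g_j$, a high error at $f_2$ and zero error at $f_1$.

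Table $A$ prefers action 2 at $g_j$ exactly when its errors there are $(h_j,0)$. In that case we say that $g_j$ is *on*. While the entries of $B$ at $g_j$ keep their initial values, $v^A(g_j)$ equals $(1+\theta)h_j$ if $g_j$ is on, and zero otherwise. An update of $A$ with step-size one, at a pair leading to $g_j$, therefore makes the error high if $g_j$ is on and zero otherwise. Similarly, $B$ at $f_2$ copies the status of $A$ at $f_1$, and $A$ at $g_1$ copies the status of $B$ at $f_2$.

Perform the following updates. Those at $f_2$ are in table $B$, and all others are in table $A$.

1. For $j=2,\dots,N$, set $(g_j,2)$ to zero.
2. Set $(g_1,1)$ high, set $f_2$ to zero, and set $(g_1,2)$ to zero. Now $g_1$ is on.
3. For $j=2,\dots,N$, set $(g_j,1)$ high, which turns $g_j$ on. Then set $f_1$ high.
4. For $j=N,\dots,2$, set $(g_j,2)$ high, which turns $g_j$ off.
5. For $j=1,\dots,N$, set $(g_j,1)$ to zero. The first of these updates turns $g_1$ off.
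6. Set $f_2$ high, set $(g_1,2)$ high, and set $f_1$ to zero.

Each assignment is the result of an update with step-size one, and the tables end in their initial configuration. Repeat the six steps with $A$ and $B$ exchanged. This gives a nonconstant periodic orbit in which every entry is updated.

Now take any deterministic step-sizes in $[0,1]$ with $\sum\delta_n=\infty$ and $\sum\delta_n^2<\infty$. Replace each update above by a block of consecutive updates of the same entry. The target is constant within a block.

Fix $0<\eta<\frac12\min(\theta,1-\theta)\min_jh_j$. If all entries are within $\eta$ of the orbit, the greedy actions are those of the orbit, and the target is within $\gamma\eta$ of its value on the orbit. A sufficiently long block, with total step-size at least one, thus brings the entry within $\eta$ of its new value. The resulting schedule follows the orbit forever. ∎

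### B.2 Proof of Necessity in Theorem 3

Suppose that (6) fails. We first build a state that amplifies oscillations, and then place it in a ring.

**An amplifying state.** We claim that there are $h,\epsilon>0$ and a vector $\rho\in\mathbb R^{\mathcal A}$ such that every $F_k$ takes both values $\pm(h+\epsilon)$ on the box
$$\mathcal B=\{Q:|Q^j(a)-\rho(a)|\le h\text{ for all }j,a\}.$$
The box is invariant under permutations of the rows. By (F3), it is enough to treat one $k$. Let $Q$ violate (6), and take $h>\max_{i,j,a}|Q^i(a)-Q^j(a)|$.

If the lower bound fails, put $q(a)=\min_jQ^j(a)$. By (F2), we may assume that $\max q=0$, so that $F_k(Q)=-2\epsilon<0$. Let $\rho=q+\epsilon$. The matrix $Q+\epsilon-h$ lies in $\mathcal B$ and has value $-(h+\epsilon)$. By (F1), the matrix with all rows equal to $\rho+h$ has value $h+\epsilon$.

If the upper bound fails, put $q(a)=\max_jQ^j(a)$, and assume that $\max q=0$ and $F_k(Q)=2\epsilon>0$. Let $\rho=q-\epsilon$. The matrix $Q-\epsilon+h$ and the matrix with all rows equal to $\rho-h$ give the two values.

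**The ring.** Choose $N$ with $2^N\ge2K$. The MDP is deterministic. State $g$ has rewards $\rho$, and all other rewards are zero. Every action follows the transitions
$$g\to w_N,\qquad x_i\to w_{i-1}\ \ (1\le i\le N),\qquad w_0\to z\to z'\to g.$$
At $w_i$, for $1\le i\le N$, action 1 leads to $w_{i-1}$ and the other actions lead to $x_i$.

The longest simple cycle has $2N+4$ transitions. Choose $\gamma<1$ with $\gamma^{2N+4}(h+\epsilon)>h$. We can then assign amplitudes $\alpha(s)>0$ such that $\alpha(g)=h+\epsilon$, $h<\gamma\alpha(w_N)$, and $\alpha(s)<\gamma\alpha(s')$ for every transition $s\to s'$ with $s\ne g$.

An action at $s\ne g$ is *high* if all its $K$ entries equal $\alpha(s)$, and *low* if they all equal $-\alpha(s)$. Suppose that every action at $s$ is high or low. By (F1), each $F_k$ then returns $\alpha(s)$ if some action is high, and $-\alpha(s)$ otherwise. We call the state high or low accordingly.

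If an action leads to a high state, its target strictly exceeds $\alpha(s)$. We can therefore *raise* it, meaning make it exactly high, by finitely many updates with arbitrarily small step-sizes. Likewise, we can *lower* an action that leads to a low state. A *pulse* of a state is a period during which it is high, followed by a period during which it is low. Since we control the schedule, each period can last as long as we need.

**Doubling a pulse.** Suppose that $x_i$ and $w_i$ are low. While $w_{i-1}$ is high, raise all actions of $x_i$ and action 1 of $w_i$. Once $w_{i-1}$ is low, do the following in order:

1. Lower action 1 of $w_i$.
2. Raise the other actions of $w_i$.
3. Lower all actions of $x_i$.
4. Lower the other actions of $w_i$.

One pulse of $w_{i-1}$ has produced two pulses of $w_i$, and both $x_i$ and $w_i$ are low again. Recursively, one pulse of $w_0$ produces $2^N$ pulses of $w_N$.

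**Closing the cycle.** One pulse of $w_N$ lets us move the matrix at $g$ from any point of $\mathcal B$ to any other. During the high period, we increase all rows to $\rho+h$. During the low period, we decrease each entry to its desired value. By choosing a matrix with $F_k=\alpha(g)$, we can then set the entries of table $k$ at $z'$ to $\alpha(z')$. Thus $K$ pulses suffice to make $z'$ high, and similarly $K$ pulses suffice to make it low.

Start with $w_0$ high, the matrix at $g$ in $\mathcal B$, and all other states low. After the updates belonging to the high period of $w_0$, lower $w_0$, which is possible because $z$ is low. This pulse of $w_0$ yields at least $2K$ pulses of $w_N$. Use the first $K$ to make $z'$ high, then raise $z$, and use the next $K$ to make $z'$ low. When all pulses are complete, raise $w_0$ and then lower $z$. We are back in a starting configuration.

Repeat this cycle forever. Every entry moves by a fixed positive amount in each cycle, so its step-sizes have infinite sum. Every target stays a fixed positive distance from the entry being updated, so the total step-size of a cycle is bounded. Using step-sizes at most $2^{-n}$ in the $n$th cycle makes them square summable. This is a schedule under which the tables do not converge, so the rule is not robust. ∎
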